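\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb, times, enumitem}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\operatorname{I}}
\newcommand{\HH}{\operatorname{H}}
\newcommand{\hh}{\operatorname{h}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ud}{\operatorname{U}^{\mathrm{distr}}_{n,\mu}}
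\newcommand{\Ut}{\operatorname{U}^{\mathrm{tally}}_{n,\mu}}
\newcommand{\Sm}{\operatorname{S}_{\mu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Matching bounds on the utility of local privacy protocols under the Jeffreys prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}
Lopuhaä-Zwakenberg, \v{S}kori\'{c} and Li measure the utility of a local privacy protocol by the information that $n$ reports carry about the population distribution, or about the users' tallies. They determine its behaviour for a fixed protocol as $n\to\infty$. For the Jeffreys prior we remove the limit. We give a log-determinant formula that matches the information about the distribution up to absolute constant factors, for every protocol, every $n$ and every alphabet size $a$. A second formula gives the information about the tallies with additive error $\mathcal{O}(a)$. As a consequence, the best tally utility at average privacy $s<1$ tends to $1-s/2$ when $a$ and $n/a$ both grow. Two examples show that the first formula cannot lose its constant factor through a change of spectral function, and cannot be evaluated at the uniform distribution alone.

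\textbf{key words:} local differential privacy, mutual information, Jeffreys prior, effective dimension, privacy-utility tradeoff

\section{Introduction}

\subsection{Utility for a finite number of users}

In the setting of Local Differential Privacy (LDP), $n$ users hold values $X_1,\ldots,X_n$ from an alphabet of size $a$, drawn from an unknown distribution $P$. Each user passes their value through a randomised protocol $Q$, and an aggregator collects the results $\vec Y$. The aggregator wants to learn either $P$ or the vector $T$ of tallies of the true values.

Lopuhaä-Zwakenberg, \v{S}kori\'{c} and Li \cite{LSL} place a prior on $P$ and score a protocol by $\I(\vec Y;P)$ and $\I(\vec Y;T)$. These scores do not involve an estimator, but they are difficult to evaluate: for a protocol with $b$ outputs, the general expressions in \cite{LSL} have on the order of $n^{b-1}$ and $n^{ab-1}$ terms. The limit theorem \cite[Thm.~6.7]{LSL} describes both scores as $n\to\infty$. It holds $Q$ and $a$ fixed and has no error bound, so it does not say when a population is large enough for the limit to apply.

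Two questions are left open in \cite[\S 11]{LSL}. One asks for approximations of the metrics that are easy to compute and provably accurate. The other asks how the utility metrics are constrained by average privacy. We address the first for both utility metrics and the second for tally utility. Like the analysis of concrete protocols in \cite[\S 10]{LSL}, all our results assume the Jeffreys prior.

\subsection{Contributions and outline}

Given $P=p$, the indicator vector of a user's value has covariance matrix $V(p)=\diag(p)-pp^{\mathrm T}$. This splits as $V=K+L$, where $K$ is the part explained by the user's report and $L$ is the part that remains hidden. For each of these matrices we consider
\begin{equation}
\ell_n(M)=\tfrac12\,\E_P\log\det\big(\id+nM(P)\big).
\end{equation}
We obtain four results. Their constants are independent of $a$, $b$, $n$ and $Q$.

\begin{itemize}[wide=0pt]
\item \emph{Distribution utility} (Section \ref{sec:distr}): $\I(\vec Y;P)$ is bounded below and above by constant multiples of $\ell_n(K)$. The difference between the two is at most a constant times an effective dimension, which is smaller than the rank of $Q$. No positivity, rank or privacy condition is placed on $Q$.
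\item \emph{Tally utility} (Section \ref{sec:tally}): $\I(\vec Y;T)=\ell_n(K)+\ell_n(V)-\ell_n(L)+\mathcal{O}(a)$. For $n\ge 3a$, the two formulas give both normalised utilities up to an error $\mathcal{O}(1/\log(n/a))$.
\item \emph{Tradeoff with average privacy} (Section \ref{sec:tradeoff}): As $a\to\infty$ and $n/a\to\infty$, the largest tally utility at average privacy $s<1$ tends to $1-s/2$. The protocol may depend on $a$ and $n$.
\item \emph{Limits of the approximation} (Section \ref{sec:limits}): Replacing the logarithm by another function of the eigenvalues, with positive slope at zero, leaves a gap of more than a factor $2$. Replacing the average over $P$ by the uniform distribution can give $\mathcal{O}(\log a)$ where the truth is $\Omega(\sqrt a)$.
\end{itemize}
We make no attempt to optimise the constants. The proofs are collected in the appendices.

\section{Preliminaries}

\subsection{Notation}

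Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and the constants in $\mathcal{O}(\cdot)$ are absolute too. We write $\HH$, $\hh$, $\I$ and $\KL$ for entropy, differential entropy, mutual information and relative entropy. For vectors, $\|\cdot\|$ is the Euclidean norm, $\odot$ is the coordinatewise product, $\one$ is the all-ones vector and $e_x$ is a standard basis vector. For a positive vector $g$ we put $|g|=\sum_x g_x$. A subscript $-x$ omits coordinate $x$. The semidefinite order is $\preceq$.

\subsection{The LDP setting}

Let $\mathcal A$ have $a\ge2$ elements and let $\mathcal B$ be finite. A \emph{protocol} is a nonnegative matrix $Q=(Q_{y|x})_{y\in\mathcal B,x\in\mathcal A}$ whose columns sum to $1$. We discard zero rows. The protocol is \emph{faithful} if it has rank $a$, and it satisfies \emph{$\varepsilon$-LDP} if $Q_{y|x}\le \e^{\varepsilon}Q_{y|x'}$ for all $y,x,x'$.

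The prior $\mu$ is always the Jeffreys prior, that is, the Dirichlet distribution with all parameters $\frac12$. We draw $P\sim\mu$, then $X_1,\ldots,X_n$ independently from $P$, and then each $Y_i$ independently from $Q_{\bullet|X_i}$. The tallies are $T=\sum_i e_{X_i}$. The metrics of \cite{LSL} are the \emph{distribution utility}, \emph{tally utility} and \emph{average privacy}
\begin{equation}
\Ud(Q)=\frac{\I(\vec Y;P)}{\I(\vec X;P)},\quad
\Ut(Q)=\frac{\I(\vec Y;T)}{\HH(T)},\quad
\Sm(Q)=\frac{\HH(X_1|Y_1,P)}{\HH(X_1|P)}.
\end{equation}

We represent $P$ as $G/|G|$, where the $G_x$ are independent gamma variables of shape $\frac12$ and scale $1$. The sum $|G|$ is independent of $P$. With $\digamma$ the digamma function, $\HH(X_1|P)$ equals
\begin{equation}\label{eq:Ha}
H_a:=\digamma(\tfrac a2+1)-\digamma(\tfrac32)\in[\log a-1,\ \log a].
\end{equation}

\section{Existing estimates}

\subsection{Asymptotic estimates}

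For a fixed regular parametric model, the expansion of mutual information in terms of the Fisher determinant goes back to Clarke and Barron \cite{CB}. The work closest to ours is \cite[Thm.~6.7]{LSL}, which gives such expansions for privacy protocols. Its sequel \cite[Thm.~4.2]{LLSL} identifies the constant term for the tallies when $Q$ is faithful and strictly positive. The term $\frac12(\operatorname{rk}Q-1)\log n$ also appears for noisy permutation channels with a positive matrix \cite{TP}. All these results keep the channel fixed.

\subsection{Estimates for finite samples}

The identity protocol is well understood on large alphabets through universal compression \cite{OS}, and under the Jeffreys prior its mutual information has an exact expression (see e.g.\ \cite{Mult}). That expression relies on conjugacy, which is lost for a general protocol.

For general models, Haussler and Opper \cite{HO} bound mutual information by integrals of Hellinger distances and relative entropies over the prior. To make the bounds meet one needs control of likelihood ratios, and the integrals still have to be evaluated. Bounds derived from logarithmic Sobolev inequalities \cite{ALPC} involve the averaged Fisher information and are one-sided. Barnes and Özgür \cite{BO} bound the trace of the Fisher information by the information between input and output, for sub-Gaussian scores. We know of no earlier explicit two-sided estimate that is uniform over protocols.

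\section{Distribution utility}\label{sec:distr}

\begin{definition}
Let $p$ be a strictly positive distribution on $\mathcal A$ and let $q=Qp$. For $y\in\mathcal B$, let $r_y(x)=Q_{y|x}p_x/q_y$ be the posterior of a user who reports $y$. Put
\begin{equation}
K(p)=\sum_y q_y(r_y-p)(r_y-p)^{\mathrm T},\qquad L(p)=\sum_y q_yV(r_y),
\end{equation}
so that $K+L=V$. The \emph{effective dimension} of $Q$ for $n$ users is
\begin{equation}
d_n=\E_P\tr\big[nK(P)(\id+nK(P))^{-1}\big].
\end{equation}
\end{definition}

The last notion is borrowed from ridge regression \cite{Zhang}. It is a soft count of the directions in which the reports are more informative than the prior. One has $d_n\le\operatorname{rk}Q-1$ and $d_n\le2\ell_n(K)$.

\begin{theorem}\label{thm:distr}
Under the Jeffreys prior, for all $a\ge2$, all $n\ge1$ and every protocol $Q$,
\begin{equation}\label{eq:additive}
\big|\I(\vec Y;P)-\ell_n(K)\big|\le C d_n\qquad\text{and}\qquad \I(\vec Y;P)\ge c\,d_n .
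\end{equation}
Consequently
\begin{equation}\label{eq:mult}
c\,\ell_n(K)\le \I(\vec Y;P)\le C\,\ell_n(K).
\end{equation}
\end{theorem}

The first inequality gives the exact leading coefficient whenever $\ell_n(K)$ is much larger than $d_n$. There is no additive term in (\ref{eq:mult}), so it also covers protocols that yield a tiny fraction of a bit in total.

\begin{remark}
Let $Q$ be faithful and put $D_p=\diag(Qp)^{-1}$. Since $K\one=0$, the product of the nonzero eigenvalues of $K(p)$ is
\[
a\det(K+pp^{\mathrm T})=a\det(Q^{\mathrm T}D_pQ)\prod_xp_x^2 .
\]
Thus, as $n\to\infty$, $\ell_n(K)$ depends on $Q$ through $\E\log\det(Q^{\mathrm T}D_PQ)$, which is the quantity that defines the asymptotic utility in \cite{LSL}. One can view $\ell_n(K)$ as its regularisation for finite $n$.
\end{remark}

\section{Tally utility}\label{sec:tally}

\begin{theorem}\label{thm:tally}
Under the Jeffreys prior, for all $a\ge2$, all $n\ge1$ and every protocol $Q$,
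\begin{equation}
\big|\I(\vec Y;T)-\big(\ell_n(K)+\ell_n(V)-\ell_n(L)\big)\big|\le Ca .
\end{equation}
\end{theorem}

This is informative when $n/a$ is large. The formula has no multiplicative guarantee for all $n$: for the identity protocol and $n=1$ it is at most $1$, whereas $\I(\vec Y;T)=\log a$. Together the two Theorems approximate the normalised metrics.

\begin{corollary}\label{cor:metrics}
Under the Jeffreys prior, $\Ud(Q)$ is within an absolute constant factor of $\ell_n(K)/\ell_n(V)$. If $t:=n/a\ge3$, then moreover
\begin{align}
\Ud(Q)&=\frac{\ell_n(K)}{\ell_n(V)}+\mathcal{O}\Big(\frac1{\log t}\Big),\label{eq:cor1}\\
\Ut(Q)&=\frac12+\frac{\ell_n(K)-\ell_n(L)}{2\ell_n(V)}+\mathcal{O}\Big(\frac1{\log t}\Big).\label{eq:cor2}
\end{align}
\end{corollary}

If $Q$ is given as a $b\times a$ matrix, the three determinants take $\mathcal{O}(a^2b+a^3)$ arithmetic operations for each sampled value of $P$, whatever the number of users.

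\section{The tradeoff between tally utility and privacy}\label{sec:tradeoff}

A fixed faithful protocol with a finite LDP level has tally utility tending to $\frac12$ \cite[Cor.~6.8]{LSL}. Because our estimates are uniform in $Q$, we can optimise over protocols and find the price of exceeding this value.

\begin{theorem}\label{thm:tradeoff}
Assume the Jeffreys prior and $t=n/a\ge3$. There is an absolute constant $C$ such that the following hold with $\omega=C\big(\frac1{\log a}+\frac{\log\log t}{\log t}\big)$.
\begin{enumerate}
\item Every protocol satisfies $\Ut(Q)\le1-\frac12\Sm(Q)+\omega$.
\item For every $s\in[0,1]$, some protocol has $\Sm(Q)\ge s-\omega$ and $\Ut(Q)\ge1-\frac s2-\omega$.
\item Every $\varepsilon$-LDP protocol satisfies $\Ut(Q)\le\frac12+C(1+\varepsilon)/\log t$.
\end{enumerate}
In particular, for fixed $s\in[0,1)$, as $a\to\infty$ and $n/a\to\infty$,
\begin{equation}\label{eq:frontier}
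\sup\{\Ut(Q):\Sm(Q)\ge s\}\longrightarrow1-\frac s2 .
\end{equation}
\end{theorem}

The protocol in the second point protects a fraction $s$ of the alphabet and discloses all other values. Its average privacy is therefore spread very unevenly over the users. By the third point, a constant gain over $\frac12$ requires an LDP level of order at least $\log(n/a)$.

\section{Limits of the approximation}\label{sec:limits}

One might hope to remove the constant factors in (\ref{eq:mult}) by replacing $\frac12\log(1+z)$ with a better function $\varphi$ of the eigenvalues. This already fails for one user, even if $\varphi$ depends on $a$.

\begin{proposition}\label{prop:factor}
Assume the Jeffreys prior, $n=1$, and $a$ sufficiently large. Consider two protocols that report the true value with probability $\lambda$. Otherwise the first reports an erasure symbol, and the second a uniformly random value. Let $\varphi(0)=0$ and $0<\varphi'(0)<\infty$. As $\lambda\to0$, the quotient $\I(Y_1;P)/\E\tr\varphi(K(P))$ has a positive limit for both protocols, and the first limit is more than twice the second.
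\end{proposition}

One might also hope to avoid the expectation in $\ell_n(K)$ by evaluating $K$ at the mean $\one/a$ of the prior. This can miss almost all of the information.

\begin{proposition}\label{prop:mask}
For all sufficiently large $a$ there is a protocol for which, under the Jeffreys prior and with $n=(a-1)^3$,
\begin{equation}
\I(\vec Y;P)\ge c\sqrt a\qquad\text{but}\qquad\log\det\big(\id+nK(\one/a)\big)\le C\log a .
\end{equation}
\end{proposition}

In this protocol the holders of one particular value send noise that masks the other users. Under the Jeffreys prior that value is sometimes very rare, and then the other reports become readable.

\section{Future work}

Three questions remain. The first is to find the best constants in (\ref{eq:mult}); Proposition \ref{prop:factor} shows only that their ratio exceeds $2$. The second is to find a formula that is uniform over Dirichlet priors whose parameters tend to zero. The third concerns protocols with exponentially many outputs, such as Unary Encoding. Our bounds hold for them, but evaluating $K$ then requires sampling or further structure.

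\appendix

\section{Short proofs}

Here we derive Corollary \ref{cor:metrics} and Theorem \ref{thm:tradeoff} from Theorems \ref{thm:distr} and \ref{thm:tally}, which are proved in Appendices \ref{app:distr} and \ref{app:tally}. We write $t=n/a$.

\begin{lemma}\label{lem:ell}
Suppose that $0\preceq M(p)\preceq V(p)$ and $\operatorname{rk}M(p)\le r\le a$ for all $p$. Then
\begin{equation}
\tfrac12\log(1+t)\,\E\sum_x\frac{M_{xx}(P)}{P_x}-Ca\ \le\ \ell_n(M)\ \le\ \frac r2\log(1+t)+a .
\end{equation}
In particular $\ell_n(V)=\frac{a-1}2\log(1+t)+\mathcal{O}(a)$.
\end{lemma}

\begin{proof}
We may assume $r>0$. Since $\tr M\le1$, concavity gives $\log\det(\id+nM)\le r\log(1+n/r)\le r\log(1+t)+r\log(a/r)$. The last term is at most $a$.

For the lower bound, let $\tilde M=\diag(p)^{-1/2}M\diag(p)^{-1/2}$. Its eigenvalues lie in $[0,1]$. Expanding in principal minors and then using concavity, we get
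\[
\det(\id+nM)\ge\det(\id+t\tilde M)\prod_x\min(1,ap_x)\ge(1+t)^{\tr\tilde M}\prod_x\min(1,ap_x).
\]
As $-\log\min(1,z)\le z-\log z$, we have $-\E\log\min(1,aP_x)\le1+\digamma(\frac a2)-\digamma(\frac12)-\log a\le C$. Finally, $V$ has rank $a-1$ and $\sum_xV_{xx}/p_x=a-1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:metrics}]
The identity protocol has $K=V$ and $L=0$. Applying (\ref{eq:mult}) to it and to $Q$ gives the first claim. The two Theorems also give $\I(\vec X;P)=\ell_n(V)+\mathcal{O}(a)$ and $\HH(T)=\I(\vec X;T)=2\ell_n(V)+\mathcal{O}(a)$. Both utilities and both approximations lie in $[0,1]$. The errors in (\ref{eq:cor1}) and (\ref{eq:cor2}) are therefore at most $\min(1,Ca/\ell_n(V))$, which is $\mathcal{O}(1/\log t)$ by Lemma \ref{lem:ell}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
By enlarging $C$ we may assume that $t$ exceeds any given absolute constant.

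1. Put $\epsilon_x=L_{xx}(P)/P_x=\sum_yQ_{y|x}(1-r_y(x))$. Since $r_y(x)=Q_{y|x}G_x/(QG)_y$, this is a nonincreasing function of $G_x$ when $G_{-x}$ is fixed. Hence
\[
\tfrac a2\,\E[P_x\epsilon_x]=\E[G_x\epsilon_x]\le\tfrac12\E\epsilon_x,
\]
and so $\E\sum_x\epsilon_x\ge a\,\E\tr L$. Now $\tr L$ is the error probability of guessing $X_1$ by a draw from $r_{Y_1}$. Fano's inequality gives $\HH(X_1|Y_1,P)\le\log2+\E[\tr L]\log a$. By (\ref{eq:Ha}) it follows that $\E\tr L\ge\Sm(Q)-2/\log a$. Lemma \ref{lem:ell} then yields
\[
\ell_n(L)\ge\frac a2\log(1+t)\Big(\Sm(Q)-\frac2{\log a}\Big)-Ca .
\]
Insert this and $\ell_n(K)\le\ell_n(V)$ into (\ref{eq:cor2}).

2. For $s=0$ take the identity protocol. Otherwise let $\mathcal H\subseteq\mathcal A$ have $k=\lceil sa\rceil$ elements, and let $\lambda=1/\log t$. Values outside $\mathcal H$ are reported as they are. A value in $\mathcal H$ is reported with probability $\lambda$ and is otherwise replaced by $\bot$.

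The normalised restriction $P|_{\mathcal H}$ has the Jeffreys distribution on $\mathcal H$ and is independent of $P(\mathcal H)$. By (\ref{eq:Ha}) and $\frac ka\log\frac ak\le1$,
\[
\Sm(Q)=(1-\lambda)\frac{kH_k}{aH_a}\ge s-\lambda-\frac2{\log a}.
\]
Furthermore $L(p)=(1-\lambda)\,p(\mathcal H)\,V(p|_{\mathcal H})\preceq(1-\lambda)V(p)$. Thus $K\succeq\lambda V$, which gives $\ell_n(K)\ge\ell_n(V)-\frac a2\log\log t$. The rank of $L$ is $k-1\le sa$, so $\ell_n(L)\le\frac{sa}2\log(1+t)+a$. Now apply (\ref{eq:cor2}).

3. For every vector $\theta$,
\[
\theta^{\mathrm T}L\theta=\sum_{y,x}Q_{y|x}p_x(\theta_x-\ip{r_y}{\theta})^2\ge\sum_y\min_xQ_{y|x}\cdot\theta^{\mathrm T}V\theta\ge\e^{-\varepsilon}\theta^{\mathrm T}V\theta .
\]
Hence $\ell_n(L)\ge\ell_n(V)-a\varepsilon/2\ge\ell_n(K)-a\varepsilon/2$, and (\ref{eq:cor2}) gives the claim.

For (\ref{eq:frontier}), use point 1, and use point 2 at a level $s'>s$ arbitrarily close to $s$.
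\end{proof}

\section{Proofs for section \ref{sec:distr}}\label{app:distr}

\subsection{Sketch of the proof of Theorem \ref{thm:distr}}

The difficulty is that the Fisher information varies without bound over the simplex. Proposition \ref{prop:mask} shows that this variation can decide the answer.

\begin{enumerate}[wide=0pt]
\item We replace the eigenvalues of $nK$ by a spectrum that changes by a bounded factor when all coordinates of $p$ do (Lemma \ref{lem:spectrum}).
\item We construct side information $W$ that determines each $G_x$ up to a bounded factor, and leaves the coordinates independent with regular densities (Lemma \ref{lem:W}).
\item Given $W$, we bound the information from both sides (Lemma \ref{lem:local}).
\item It remains to bound $\I(\vec Y;W)$. The obvious bound is $\mathcal{O}(a)$. We improve it to $\mathcal{O}(d_n)$ by showing that a change in one coordinate can mostly be absorbed by small shifts of the others (Lemma \ref{lem:scales}).
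\end{enumerate}

\subsection{Preliminaries}

\noindent\underline{Standard inequalities}: For positive distributions $q,q'$ one has
\begin{equation}\label{eq:kl}
\frac12\sum_y\frac{(q_y-q'_y)^2}{\max(q_y,q'_y)}\le\KL(q\|q')\le\sum_y\frac{(q_y-q'_y)^2}{q'_y}.
\end{equation}
Let $\xi$ have independent coordinates with finite variances and differential entropies, and let $A$ be a matrix of full row rank. Zamir and Feder \cite{ZF} prove that $\hh(A\xi)\ge\hh(A\xi^*)$, where $\xi^*$ has independent Gaussian coordinates with $\hh(\xi^*_x)=\hh(\xi_x)$. If $A$ has $m$ orthonormal rows, this implies
\begin{equation}\label{eq:zf}
\hh(A\xi)\ge m\min_x\hh(\xi_x).
\end{equation}
For a standard Gaussian $Z$ and a bounded smooth function $f\ge0$, Gross's inequality \cite{Gross} states
\begin{equation}\label{eq:lsi}
\E[f(Z)\log f(Z)]-\E f(Z)\log\E f(Z)\le\tfrac12\E\big[f'(Z)^2/f(Z)\big].
\end{equation}

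\noindent\underline{An auxiliary spectrum}: On $\mathcal T=\{v\in\mathbb R^{\mathcal A}:\sum_xv_x=0\}$ define the quadratic forms
\[
F_p(v)=\sum_y\frac{(Qv)_y^2}{(Qp)_y},\qquad N_p(v)=\sum_x\frac{v_x^2}{p_x^2}.
\]
The form $F_p$ is the Fisher information of one report. Let $\nu_1(p)\ge\dots\ge\nu_{a-1}(p)$ be the eigenvalues of $nF_p$ relative to $N_p$, and put
\[
\phi(p)=\tfrac12\sum_j\log(1+\nu_j),\qquad\delta(p)=\sum_j\frac{\nu_j}{1+\nu_j},\qquad\kappa(p)=a\|p\|^2\in[1,a].
\]
We extend these functions to positive vectors $g$ through $p=g/|g|$, and we write $D=\E\delta(P)$.

Suppose $s^{-1}\le g'_x/g_x\le s$ for all $x$. The normalised vectors then differ by at most a factor $s^2$ in each coordinate. By the min-max principle the $\nu_j$ differ by at most a factor $s^6$. Hence
\begin{equation}\label{eq:slow}
\delta(g')\le s^6\delta(g),\qquad|\phi(g')-\phi(g)|\le s^6\delta(g),\qquad\kappa(g')\le s^4\kappa(g).
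\end{equation}

\begin{lemma}\label{lem:spectrum}
One has $\E[\kappa(P)\delta(P)]\le CD$. Moreover $D\le d_n\le CD$ and $|\ell_n(K)-\E\phi(P)|\le CD$.
\end{lemma}

\begin{proof}
Let $\delta^x$ be the value of $\delta$ at $G$ with coordinate $x$ replaced by $1$. It is independent of $G_x$. On the event $G_x\ge1$, (\ref{eq:slow}) gives $G_x^{-6}\delta^x\le\delta(G)\le G_x^6\delta^x$. The left inequality shows $\E\delta^x\le CD$. The right one then shows $\E[G_x^2\delta(G)]\le D+\E[G_x^8]\,\E\delta^x\le CD$. Since $|G|$ is independent of $P$ and $\E|G|^2\ge a^2/4$, we get $\E[P_x^2\delta(P)]\le CD/a^2$. Summing over $x$ proves the first claim.

The matrix $V=V(p)$ maps $\mathcal T$ bijectively onto itself, and $\theta^{\mathrm T}K\theta=F_p(V\theta)$ for every $\theta$. For $\theta\in\mathcal T$,
\[
N_p(V\theta)=\|\theta-\ip p\theta\one\|^2=\|\theta\|^2+a\ip{p-\one/a}{\theta}^2\in\big[\|\theta\|^2,\ \kappa\|\theta\|^2\big].
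\]
Hence the $j$-th eigenvalue of $nK$ on $\mathcal T$ lies in $[\nu_j,\kappa\nu_j]$, while $K\one=0$. This gives $D\le d_n\le\E[\kappa\delta]$ and $0\le\ell_n(K)-\E\phi\le\E[\kappa\delta]$.
\end{proof}

\noindent\underline{Coordinates around a base point}: Let $B$ be a positive vector and $\bar p=B/|B|$. Once a base point is chosen, $\nu_j,\phi,\delta,\kappa$ and $V$ without an argument are evaluated at $\bar p$. Let $k$ be the number of $j$ with $\nu_j>1$. Then
\begin{equation}\label{eq:k}
k+\sum_{j>k}\nu_j\le2\delta .
\end{equation}
Choose an $N_{\bar p}$-orthonormal basis $v_j=\bar p\odot u_j$ of $\mathcal T$ with $nF_{\bar p}(\sum_j\alpha_jv_j)=\sum_j\nu_j\alpha_j^2$. Together with $u_0=\bar p/\|\bar p\|$, the $u_j$ form a Euclidean orthonormal basis of $\mathbb R^{\mathcal A}$. For $j\ge1$ put $z_j=u_j-\ip{u_j}\one\bar p$. Since $V\theta=\bar p\odot(\theta-\ip{\bar p}\theta\one)$,
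\begin{equation}\label{eq:z}
V\theta=\sum_{j\ge1}\ip{z_j}\theta v_j,\qquad\|z_j\|^2\le1+a\|\bar p\|^2\le2\kappa .
\end{equation}
Write $G=B\odot(\one+\xi)$ and $\rho=|B|/|G|=(1+\ip{\bar p}\xi)^{-1}$. Then $P=\rho\,\bar p\odot(\one+\xi)$, and therefore
\begin{equation}\label{eq:U}
P-\bar p=\rho V\xi=\sum_{j\ge1}U_jv_j,\qquad U_j:=\rho\ip{z_j}\xi .
\end{equation}
The derivative of $P$ with respect to $\xi$ in a direction $\theta$ is
\begin{equation}\label{eq:dP}
\partial_\theta P=\rho\big(V\theta-\ip{\bar p}\theta(P-\bar p)\big).
\end{equation}

\subsection{Localising the prior}

\begin{lemma}\label{lem:W}
There are i.i.d.\ pairs $(G_x,W_x)$ with the following properties. Put $B_x=\E[G_x|W_x]$ and $\xi_x=G_x/B_x-1$.
\begin{enumerate}
\item One has $1+\xi_x\in[\e^{-2},\e^2]$ and $\E[\xi_x|W_x]=0$.
\item Given $W_x$, the variable $\xi_x$ has a Lipschitz density $f_x\le C$ on $\mathbb R$. The score $\zeta_x=-f_x'(\xi_x)/f_x(\xi_x)$ has conditional mean $0$ and conditional variance at most $C$.
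\item $\I(W_x;G_x)\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $x$. Write $G=G'\beta$, where $G'$ is a gamma variable of shape $\frac72$ and $\beta$ is an independent beta variable with parameters $(\frac12,3)$. Let $\chi(s)=\cos^2(\pi s/2)$ for $|s|\le1$ and $\chi(s)=0$ otherwise. The integer translates of $\chi$ sum to $1$. We can therefore draw $J\in\{0,1,\ldots\}$ with $\PP(J=j|\beta,G')=\chi(j+\log\beta)$. Set $W=(G',J)$.

Given $W$, the variable $G$ is a known multiple of $R=\e^J\beta$. The density of $R$ is proportional to the square of
\[
r^{-1/4}\,\max(0,1-\e^{-J}r)\,\cos(\tfrac\pi2\log r),\qquad r\in[\e^{-1},\e].
\]
This function vanishes at both endpoints, and it is bounded and Lipschitz uniformly in $J$. The integral of its square is at least its value for $J=0$. Hence the square root of the density of $R$ is uniformly bounded and Lipschitz on $\mathbb R$. The same holds for $1+\xi=R/\E[R|W]$. This proves points 1 and 2, since the variance of the score is $4\int((\sqrt f)')^2$.

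Finally $\I(W;G)=\hh(\log G)-\hh(\log R|W)$. The first term is a finite constant, and $\log R$ has a uniformly bounded conditional density.
\end{proof}

The reports depend on $(G,W)$ only through $P$. Hence
\begin{equation}\label{eq:split}
\I(\vec Y;P)=\I(\vec Y;W)+\I(\vec Y;P|W).
\end{equation}

\subsection{The information given $W$}

\begin{lemma}\label{lem:local}
Fix a value $w$ of $W$ and take the corresponding $B$ as base point. Then $I_w:=\I(\vec Y;P|W=w)$ satisfies
\[
\max(\phi-C\delta,\ c\delta)\le I_w\le\phi+C\kappa\delta .
\]
\end{lemma}

\begin{proof}
Everything in this proof is conditional on $W=w$. We have $\rho\in[\e^{-2},\e^2]$ and $P_x/\bar p_x\in[\e^{-4},\e^4]$. The latter bounds also hold for any conditional expectation $\hat P$ of $P$. By (\ref{eq:kl}),
\begin{equation}\label{eq:klF}
cF_{\bar p}(P-\hat P)\le\KL(QP\|Q\hat P)\le CF_{\bar p}(P-\hat P).
\end{equation}
The $\xi_x$ are independent, centred and bounded, so (\ref{eq:z}) and (\ref{eq:U}) give $\E U_j^2\le C\kappa$.

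\emph{The upper bound.} For $j\le k$, let $Z_j$ be $U_j$ plus independent Gaussian noise of variance $1/\nu_j$. The Gaussian channel bound gives
\[
\I(\vec Z;P)\le\tfrac12\sum_{j\le k}\log(1+C\kappa\nu_j)\le\phi+C\kappa k .
\]
Take $\hat P=\E[P|\vec Z]$ and compare the law of $\vec Y$ given $P$ with $(Q\hat P)^{\otimes n}$. By (\ref{eq:klF}),
\begin{align*}
\I(\vec Y;P|\vec Z)\le n\,\E\KL(QP\|Q\hat P)&\le C\sum_j\nu_j\,\E\Var(U_j|\vec Z)\\
&\le Ck+C\kappa\sum_{j>k}\nu_j .
\end{align*}
Now use $I_w\le\I(\vec Z;P)+\I(\vec Y;P|\vec Z)$ and (\ref{eq:k}).

\emph{The bound $I_w\ge\phi-C\delta$.} By (\ref{eq:k}) we have $\phi\le\frac12\sum_{j\le k}\log\nu_j+\delta$, so we may assume $k\ge1$. For $j\le k$ define
\[
\hat U_j=\frac1{\nu_j}\sum_{i=1}^n\frac{(Qv_j)_{Y_i}}{(Q\bar p)_{Y_i}} .
\]
The $v_j$ are $F_{\bar p}$-orthogonal and $\sum_y(Qv_j)_y=0$, so $\E[\hat U_j|P]=U_j$. Also $\Var(\hat U_j|P)\le\nu_j^{-2}\e^4nF_{\bar p}(v_j)=\e^4/\nu_j$. For $U=(U_1,\ldots,U_k)$, the maximum entropy property of the Gaussian yields
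\[
\hh(U|\vec Y)\le-\tfrac12\sum_{j\le k}\log\nu_j+Ck .
\]
Put $\eta_j=\ip{u_j}\xi$ for $0\le j\le k$. Given $\eta_0$, the factor $\rho$ is known and $U_j$ equals $\rho\eta_j$ plus a known constant. Therefore
\[
\hh(U|\eta_0)=\hh(\eta_0,\ldots,\eta_k)-\hh(\eta_0)+k\,\E\log\rho\ge-Ck .
\]
Here we used (\ref{eq:zf}) with $f_x\le C$ for the first term, and $\Var\eta_0\le C$ for the second. The claim follows from
\[
I_w=\I(\vec Y;\xi)\ge\I(\vec Y;U|\eta_0)\ge\hh(U|\eta_0)-\hh(U|\vec Y).
\]

\emph{The bound $I_w\ge c\delta$.} We use the van Trees argument \cite{GL}. Fix $j\ge1$. Along the direction $u_j$ the factor $\rho$ is constant, $\partial_{u_j}P=\rho v_j$ and $\partial_{u_j}U_j=\rho$. Let $\sigma_j$ be the derivative in this direction of the logarithm of the joint density of $(\xi,\vec Y)$. The scores of the prior and of the likelihood are uncorrelated, so
\[
\E\sigma_j^2=\sum_xu_{j,x}^2\,\E\zeta_x^2+n\,\E[\rho^2F_P(v_j)]\le C(1+\nu_j).
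\]
The joint density is Lipschitz and compactly supported in $\xi$. For any function $\psi$, integration by parts gives $\E[(U_j-\psi(\vec Y))\sigma_j]=-\E\rho$. By Cauchy--Schwarz,
\[
\E(U_j-\psi(\vec Y))^2\ge\frac c{1+\nu_j}.
\]
Let $\hat P_i=\E[P|Y_1,\ldots,Y_i]$. The last inequality shows $n\,\E F_{\bar p}(P-\hat P_i)\ge c\delta$ for each $i<n$. The chain rule and (\ref{eq:klF}) now give $I_w=\sum_{i=0}^{n-1}\E\KL(QP\|Q\hat P_i)\ge c\delta$.
\end{proof}

\subsection{The information about $W$}

\begin{lemma}\label{lem:scales}
One has $\I(\vec Y;W)\le CD$.
\end{lemma}

\begin{proof}
Let $\iota_x$ be the mutual information between $W_x$ and $\vec Y$ under the law conditioned on $W_{-x}$. It is a function of $W_{-x}$. Since the $W_x$ are independent, the chain rule gives $\I(\vec Y;W)\le\sum_x\E\iota_x$. Given $W_{-x}=w_{-x}$ we have a Markov chain $W_x\to G_x\to\vec Y$, so
\begin{equation}\label{eq:iota}
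\iota_x\le C\qquad\text{and}\qquad\iota_x\le\I(G_x;\vec Y|W_{-x}=w_{-x}).
\end{equation}
Steps 1 and 2 treat the event $|B_{-x}|\ge1$, and step 3 treats its complement.

\emph{Step 1: one coordinate.} Choose an absolute constant $\gamma$ with $\PP(\gamma^{-1}\le B_x\le\gamma)\ge\frac12$. Fix a value $w$ of the whole vector $W$, and take its $B$ as base point. Call $x$ \emph{regular} if $|B_{-x}|\ge1$ and $\gamma^{-1}\le B_x\le\gamma$. We claim that for regular $x$ and every $\theta\in\mathbb R^{\mathcal A}$,
\begin{equation}\label{eq:claim}
\iota_x\le C\Big(nF_{\bar p}(V\theta)+\kappa\ip{\bar p}\theta^2\sum_j\nu_j+\|e_x-\theta\|^2\Big).
\end{equation}

To prove this we condition on $W_{-x}=w_{-x}$ only. Then $G_x$ has its original gamma distribution and is independent of $\xi_{-x}$. The fixed number $B_x$ merely defines the coordinate $\xi_x=G_x/B_x-1$. The identities (\ref{eq:U}) and (\ref{eq:dP}) remain valid. Regularity gives $\rho\le\e^2(1+\gamma)$ and, coordinatewise, $P\ge c\rho\min(1,G_x)\bar p$. Hence $F_P\le C\rho^{-1}(1+1/G_x)F_{\bar p}$, and by (\ref{eq:dP})
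\[
G_xF_P(\partial_\theta P)\le C(1+G_x)\big(F_{\bar p}(V\theta)+\ip{\bar p}\theta^2F_{\bar p}(P-\bar p)\big).
\]
By (\ref{eq:z}) and (\ref{eq:U}) we have $\E[U_j^2|G_x]\le C\kappa(1+G_x)^2$. Taking expectations, we obtain
\begin{equation}\label{eq:direction}
n\,\E[G_xF_P(\partial_\theta P)]\le C\Big(nF_{\bar p}(V\theta)+\kappa\ip{\bar p}\theta^2\sum_j\nu_j\Big).
\end{equation}

Let $m(\vec y|\xi_x)$ be the law of $\vec Y$ given $\xi_x$, with $\xi_{-x}$ integrated out, and let $\mathcal I(\xi_x)$ be its Fisher information. Write $\theta_x\partial_{\xi_x}=\partial_\theta-\sum_{x'\ne x}\theta_{x'}\partial_{\xi_{x'}}$ and integrate by parts in each $\xi_{x'}$. This gives
\[
\theta_x\,\partial_{\xi_x}\log m(\vec Y|\xi_x)=\E\Big[\partial_\theta\log\PP(\vec Y|\xi)-\sum_{x'\ne x}\theta_{x'}\zeta_{x'}\ \Big|\ \vec Y,\xi_x\Big].
\]
The likelihood score has mean zero given $\xi$, and the $\zeta_{x'}$ are independent and centred. By Jensen's inequality,
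\begin{equation}\label{eq:absorb}
\theta_x^2\,\mathcal I(\xi_x)\le n\,\E[F_P(\partial_\theta P)|\xi_x]+C\|\theta_{-x}\|^2 .
\end{equation}

Next write $G_x=Z^2/2$ with $Z$ standard Gaussian. Apply (\ref{eq:lsi}) to $m(\vec y|\xi_x)$ as a function of $Z$ and sum over $\vec y$, as in \cite{ALPC}. The left sides add up to the information between $G_x$ and $\vec Y$. Since $\mathrm d\xi_x/\mathrm dZ=Z/B_x$, (\ref{eq:iota}) yields $\iota_x\le B_x^{-2}\,\E[G_x\mathcal I(\xi_x)]$.

Together with (\ref{eq:direction}) and (\ref{eq:absorb}), this bounds $\theta_x^2\iota_x$ by the right side of (\ref{eq:claim}). Finally $1\le2\theta_x^2+2(1-\theta_x)^2$ and $\iota_x\le C$, so $\iota_x\le2\theta_x^2\iota_x+C(1-\theta_x)^2$. This proves (\ref{eq:claim}).

\emph{Step 2: summing over coordinates.} We choose a $\theta$ for each $x$, and sum the bracket in (\ref{eq:claim}) over all $x\in\mathcal A$.

If $k\ge1$, let $\theta=\sum_{j>k}u_{j,x}u_j$ be the orthogonal projection of $e_x$ onto the span of the $u_j$ with $j>k$. Then $\ip{\bar p}\theta=0$ and $V\theta=\sum_{j>k}u_{j,x}v_j$. The sum equals $\sum_{j>k}\nu_j+(k+1)$, which is at most $4\delta$ by (\ref{eq:k}).

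If $k=0$, let $\theta=e_x$. By (\ref{eq:z}) the sum equals $\sum_j\nu_j(\|z_j\|^2+\kappa\|\bar p\|^2)$, which is at most $6\kappa\delta$.

In both cases $\sum_{x\text{ regular}}\iota_x\le C\kappa(B)\delta(B)$. Now average over $W$. Since $B_x$ is independent of $W_{-x}$,
\[
\sum_x\E\big[\iota_x1_{|B_{-x}|\ge1}\big]\le2\,\E\sum_{x\text{ regular}}\iota_x\le C\,\E[\kappa(B)\delta(B)]\le CD .
\]
The last step uses $G_x/B_x\in[\e^{-2},\e^2]$, (\ref{eq:slow}) and Lemma \ref{lem:spectrum}.

\emph{Step 3: the event $|B_{-x}|<1$.} Let $B^*$ be $B$ with coordinate $x$ replaced by $|B_{-x}|$, and define $G^*$ from $G$ in the same way. Condition on $W_{-x}$ and take $B^*$ as base point, so that $\bar p_x=\frac12$. We show that $\iota_x\le Ca\,\delta(B^*)$.

If $k\ge1$, then $\delta(B^*)\ge\frac12$ and (\ref{eq:iota}) suffices. Suppose $k=0$. Here $\rho=2|B_{-x}|/|G|\le2\e^2$ and $0\le\rho(1+\xi_x)=2P_x\le2$, so $|\rho\xi_x|\le C$. The other coordinates of $\xi$ are independent, centred and bounded. Thus $\E U_j^2\le C\kappa\le Ca$. Comparing the law of $\vec Y$ given $P$ with $(Q\bar p)^{\otimes n}$ and using (\ref{eq:kl}), we find
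\[
\iota_x\le n\,\E\KL(QP\|Q\bar p)\le\sum_j\nu_j\,\E U_j^2\le Ca\,\delta(B^*).
\]

We now remove the conditioning. By (\ref{eq:slow}) we have $\delta(B^*)\le C\delta(G^*)$. The variable $\delta(G^*)$ depends only on $G_{-x}/|G_{-x}|$, so it is independent of the pair $(G_x,|G_{-x}|)$. The event $\{1\le G_x\le2,\ 1\le|G_{-x}|\le2a\}$ has probability at least $c$, and on it $\delta(G^*)\le(2a)^6\delta(G)$. Hence $\E\delta(G^*)\le Ca^6D$.

If $|B_{-x}|<1$, then $|G_{-x}|<\e^2$. The latter event has probability at most $C\,\E\e^{-|G_{-x}|}=C2^{-(a-1)/2}$. Using the independence once more,
\[
\sum_x\E\big[\iota_x1_{|B_{-x}|<1}\big]\le Ca^82^{-a/2}D\le CD.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:distr}]
By (\ref{eq:slow}) and Lemma \ref{lem:spectrum}, we have $|\E\phi(B)-\E\phi(P)|\le CD$ and $cD\le\E\delta(B)\le\E[\kappa(B)\delta(B)]\le CD$. Averaging Lemma \ref{lem:local} over $W$ therefore gives
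\[
|\I(\vec Y;P|W)-\E\phi(P)|\le CD,\qquad\I(\vec Y;P|W)\ge cD .
\]
Now (\ref{eq:split}) and Lemmas \ref{lem:scales} and \ref{lem:spectrum} prove (\ref{eq:additive}). The upper bound in (\ref{eq:mult}) follows from $d_n\le2\ell_n(K)$. The lower bound follows from $\ell_n(K)\le\I(\vec Y;P)+Cd_n\le C\I(\vec Y;P)$.
\end{proof}

\section{Proofs for section \ref{sec:tally}}\label{app:tally}

Given $P$ and the reports, $T$ is a sum of independent indicator vectors. Fourier inversion is a standard tool for such sums \cite{DKS}. To keep the error linear in $a$, we combine it with a random spanning tree, whose entropy we bound through its edge marginals as in \cite{AOV}.

\begin{lemma}\label{lem:pmd}
Let $X_i\sim r_i$ be independent $\mathcal A$-valued variables, $T=\sum_ie_{X_i}$ and $\Sigma=\sum_iV(r_i)$. Then
\[
-a\le\HH(T)-\tfrac12\log\det(\id+\Sigma)\le2a .
\]
\end{lemma}

\begin{proof}
Adding independent uniform noise on the unit cube to $T$ gives a variable with differential entropy $\HH(T)$ and covariance $\Sigma+\id/12$. The Gaussian entropy bound gives the upper inequality, since $\frac12\log(2\pi\e)<2$.

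For the lower inequality, note that $\Sigma$ is the Laplacian of the graph on $\mathcal A$ in which the edge $e=\{x,x'\}$ has weight $w_e=\sum_ir_i(x)r_i(x')$. Let $\mathcal E$ be the set of edges of positive weight. For $\theta\in[-\pi,\pi]^{\mathcal A}$ put $c_e(\theta)=1-\cos(\theta_x-\theta_{x'})$. The characteristic function of $e_{X_i}$ has squared modulus $1-2\sum_{\{x,x'\}}r_i(x)r_i(x')c_{\{x,x'\}}(\theta)$. With $\theta$ uniform, Fourier inversion gives
\begin{equation}\label{eq:fourier}
\max_u\PP(T=u)\le\E_\theta\exp\Big(-\sum_{e\in\mathcal E}w_ec_e(\theta)\Big).
\end{equation}

Add a root vertex, joined to each $x$ by an edge of weight $1$. By the matrix-tree theorem, $\det(\id+\Sigma)=\sum_\tau\prod_{e\in\tau}w_e$, where $\tau$ runs over the spanning trees of the enlarged graph. Draw $\tau$ with probability proportional to its weight, and let $m_e=\PP(e\in\tau)>0$. Then $\sum_em_e=a$. Subadditivity of entropy gives $\HH(\tau)\le\sum_e(m_e\log\frac1{m_e}+m_e)$. Therefore
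\begin{equation}\label{eq:tree}
\log\det(\id+\Sigma)=\HH(\tau)+\sum_em_e\log w_e\le\sum_{e\in\mathcal E}m_e\log\frac{w_e}{m_e}+2a,
\end{equation}
where we used $m_e\log\frac1{m_e}\le1$ for the $a$ root edges.

The sum in the exponent of (\ref{eq:fourier}) equals $\E_\tau\sum_{e\in\tau\cap\mathcal E}(w_e/m_e)c_e(\theta)$. Along the edges of a forest, the differences $\theta_x-\theta_{x'}$ are independent and uniform modulo $2\pi$. From $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$ we get $\E_\theta\e^{-sc_e}\le s^{-1/2}$ for $s>0$. Hölder's inequality, with the probabilities of the trees as weights, now gives
\[
\log\max_u\PP(T=u)\le\E_\tau\sum_{e\in\tau\cap\mathcal E}\tfrac12\log\frac{m_e}{w_e}=-\tfrac12\sum_{e\in\mathcal E}m_e\log\frac{w_e}{m_e}.
\]
Combine this with (\ref{eq:tree}) and $\HH(T)\ge-\log\max_u\PP(T=u)$.
\end{proof}

\begin{lemma}\label{lem:hidden}
For every positive $p$ one has $|\HH(T|\vec Y,P=p)-\frac12\log\det(\id+nL(p))|\le2a$.
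\end{lemma}

\begin{proof}
Condition on $P=p$. Given $\vec Y$, the $X_i$ are independent with distributions $r_{Y_i}$. Put $V_i=V(r_{Y_i})$ and $\Sigma_n=\sum_{i\le n}V_i$. The $V_i$ are i.i.d.\ with mean $L$, and $0\preceq V_i\preceq\id$. Lemma \ref{lem:pmd} and concavity of $\log\det$ give the upper bound.

For the lower bound we add one more user, following the exchangeability argument of \cite{MR}. Since $\id+\Sigma_{n+1}\preceq2(\id+\Sigma_n)$,
\begin{align*}
\E\tr[(\id+\Sigma_n)^{-1}L]&\le2\,\E\tr[(\id+\Sigma_{n+1})^{-1}V_{n+1}]\\
&=\frac2{n+1}\E\tr[(\id+\Sigma_{n+1})^{-1}\Sigma_{n+1}]\le\frac{2a}{n+1}.
\end{align*}
Thus $\E\tr[(\id+\Sigma_n)^{-1}(\id+nL)]\le3a$. The arithmetic-geometric mean inequality and Jensen's inequality give $\E\log\det(\id+\Sigma_n)\ge\log\det(\id+nL)-a\log3$. Lemma \ref{lem:pmd} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tally}]
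Since $P\to T\to\vec Y$ is a Markov chain,
\[
\I(\vec Y;T)=\I(\vec Y;P)+\HH(T|P)-\HH(T|\vec Y,P).
\]
The first term is $\ell_n(K)+\mathcal{O}(a)$ by Theorem \ref{thm:distr}. The last entropy is $\ell_n(L)+\mathcal{O}(a)$ by Lemma \ref{lem:hidden}. The same Lemma, applied to a protocol with a single output, gives $\HH(T|P)=\ell_n(V)+\mathcal{O}(a)$.
\end{proof}

\section{Proofs for section \ref{sec:limits}}

\begin{proof}[Proof of Proposition \ref{prop:factor}]
For both protocols $K(p)\to0$ uniformly in $p$ as $\lambda\to0$. Hence $\E\tr\varphi(K)\sim\varphi'(0)\,\E\tr K$, and it suffices to compare the limits of $\I(Y_1;P)/\E\tr K$. We use the Dirichlet moments $\E\|P\|^2=3/(a+2)$ and $\E\|P\|^4\le\E\sum_xP_x^3=\mathcal{O}(a^{-2})$.

The first protocol has $K=\lambda V$ and $\I(Y_1;P)=\lambda(\log a-H_a)$. The quotient does not depend on $\lambda$. As $a\to\infty$ it tends to $\log2+\digamma(\frac32)=0.729\ldots$

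The second protocol has $Qp=\one/a+\lambda(p-\one/a)$. As $\lambda\to0$,
\[
\I(Y_1;P)\sim\tfrac12\lambda^2a\,\E\|P-\one/a\|^2,\qquad\E\tr K\sim\lambda^2a\,\E\tr V(P)^2 .
\]
As $a\to\infty$, we have $a\,\E\|P-\one/a\|^2\to2$. Since $\tr V(p)^2=\|p\|^2-2\sum_xp_x^3+\|p\|^4$, we also have $a\,\E\tr V(P)^2\to3$. The limit of the quotient therefore tends to $\frac13$, which is less than half of $0.729$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mask}]
Let $m=a-1$, $\mathcal A=\{0,\ldots,m\}$ and $\mathcal B=\{1,\ldots,m,\bot\}$. A user with value $0$ reports a uniform element of $\{1,\ldots,m\}$. A user with value $x\ge1$ reports $x$ with probability $m^{-2}$, and $\bot$ otherwise. If $v\in\mathcal T$ has $v_0=0$, then $(Qv)_\bot=0$. With $n=m^3$ this gives
\begin{equation}\label{eq:mask}
nF_p(v)=\sum_{x=1}^m\frac{v_x^2}{p_0+p_x/m}.
\end{equation}

At $p=\one/a$ this is at most $N_p(v)/a$. The vectors with $v_0=0$ have codimension one in $\mathcal T$, so $\nu_j\le1/a$ for $j\ge2$. Here $\kappa=1$, so by the proof of Lemma \ref{lem:spectrum} the $\nu_j$ are the eigenvalues of $nK$ on $\mathcal T$. In particular $\nu_1\le n$. Thus $\log\det(\id+nK(\one/a))\le\log(1+n)+1$.

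Now consider the event that $G_0\le1/a$, that $|G_{-0}|\le a$, and that at least $ca$ of $G_1,\ldots,G_m$ lie in $[1,2]$. The first condition has probability at least $c/\sqrt a$. The other two are independent of it, and for small $c$ their probability tends to $1$. On this event, each $x\ge1$ with $G_x\in[1,2]$ satisfies
\[
\frac{P_x^2}{P_0+P_x/m}=\frac{G_x^2}{|G|(G_0+G_x/m)}\ge\frac1{2a\cdot3/m}\ge\frac1{12}.
\]
By (\ref{eq:mask}), $nF_P\ge N_P/12$ on the vectors in $\mathcal T$ supported on these coordinates. They form a space of dimension at least $ca-1$, so $\delta(P)\ge(ca-1)/13$ on this event. Hence $d_n\ge D\ge c\sqrt a$ for large $a$, and Theorem \ref{thm:distr} gives $\I(\vec Y;P)\ge c\sqrt a$.
\end{proof}

\end{document}
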